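# Minimax Smoothing for Nested Testing on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

When hypotheses are logically nested along a graph, the $p$-value at a node can be combined with those of its descendants before selection. Many such smoothing rules are known to be valid. We ask which rule is most powerful, and answer this up to universal constants for Gaussian statistics on every tree. The weakest detectable signal is determined by an optimization over independent percolations of the tree. A belief propagation statistic attains this limit, and a statistic with the same guarantee can be constructed in polynomial time. The result allows any tree shape, any node-specific effect sizes and any number of nonnull descendants. The resulting $p$-values give familywise error, false exceedance and false discovery rate control with existing selection procedures. The restriction to trees is necessary. On the genetic interaction graph, where a node can have two parents, every polynomial-time smoother loses a polynomial factor unless the planted clique conjecture fails.

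## 1 Introduction

We study hypotheses arranged so that every ancestor of a false null is also false. Evidence against any descendant of a node is then evidence against the node itself. Loper, Lei, Fithian and Tansey (2022) exploit this by *smoothing*, which replaces each $p$-value by a combination of the $p$-values at and below it. They prove that many combination rules preserve error control. They also observe that the best rule depends on the graph and the signal, and that a poor choice loses power. They leave open how to choose.

The difficulty is that the nonnull descendants form an unknown subtree. Sums are effective if that subtree is bushy, and scans along paths are effective if it is thin. An irregular tree contains exponentially many shapes between these extremes, and one statistic must handle all of them.

Our main result is that one simple family of statistics always suffices. Keep each node independently with a node-specific probability, regard the cluster attached to the root as the nonnull set, and compute the likelihood ratio by one upward pass. With suitable probabilities, this statistic detects whatever any test can detect, once the signal is multiplied by a universal constant.

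The constant does not depend on the size, depth or degrees of the tree. This is the main obstacle in the proof, since an argument that loses a constant at each level loses a polynomial factor overall. We use an exact induction in which the cost of branching is paid for by convexity.

We also show that the result cannot extend to general directed acyclic graphs, assuming planted clique is hard. It fails on the graph of genes, pairs and triples that motivates Loper et al.

## 2 Background

Selection procedures that respect nesting include those of Meijer and Goeman (2015) for familywise error and DAGGER (Ramdas et al., 2019) for the false discovery rate. Genovese and Wasserman (2006) turn familywise control into exceedance control. We use these procedures unchanged and optimize their inputs.

Detection limits are known for particular graphs. Without edges, the problem is sparse signal detection (Baraud, 2002; Collier et al., 2017), extended to unequal variances by Chhor et al. (2024). The closest earlier work is that of Arias-Castro et al. (2008), who find the threshold for one root-to-leaf path in a complete binary tree. Berger and Peres (2013) treat random rays in infinite trees.

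For general families of sets, Addario-Berry et al. (2010) give bounds based on overlaps. Zheng and Wang (2027) use a Gaussian comparison to describe, up to constants, the detection radius of an arbitrary set of shift directions. A description at that generality need not yield an efficient test, as Theorem 4 shows. Our contribution is to reduce the problem on every tree to one parameter per node, and to construct the test. Wang (2026) asks a similar every-tree question for an estimation problem.

Several ideas are borrowed. The comparison of random subtrees with independent percolation is inspired by Lyons (1992). The lower-tail argument in Lemma 2 is Talagrand's, in the form used by Carmona and Hu (2002). The algorithm uses multiplicative weights (Freund and Schapire, 1999). Lemma 4 uses depth-first splitting of a tree, a standard device in approximation algorithms, and the residual-demand idea of Carr et al. (2000). The hardness reduction adapts Ma and Wu (2015) and Brennan et al. (2018). The central new step is Lemma 3.

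## 3 Optimal Smoothing of Nested Statistics

### 3.1 The testing problem at a node

Let $\mathcal C_v$ consist of $v$ and its descendants. If $v$ is null then so is all of $\mathcal C_v$, so a smoothed statistic is a test of the global null on a tree. We state the theory for an arbitrary rooted forest on a set $V$ of $n$ nodes.

We observe independent $Z_v\sim\mathcal N(\theta_v,1)$, with $p_v=1-\Phi(Z_v)$, and test $\theta=0$. The alternative is specified by effect sizes $\mu\in[0,\infty)^V$, a set $M\subset V$ of *marked* nodes, and an integer $1\le k\le|M|$. Call $S\subset V$ *closed* if it contains the ancestors of each of its nodes. Put

$$\mathcal A=\{S\text{ closed}:|S\cap M|\ge k\},\qquad \Theta(\mu)=\{\theta:\theta\ge\mu1_S\text{ for some }S\in\mathcal A\}.$$

Products and inequalities of vectors are entrywise.

With $M=V$, the alternative says that at least $k$ nodes are nonnull. With $M$ the set of leaves, it describes intersection hypotheses having at least $k$ nonnull leaves. The vector $\mu$ may be constant, decay with depth, or vary arbitrarily.

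The *detection threshold* $t^*$ is the infimum of those $t$ for which some level-$0.05$ test has power at least $0.9$ throughout $\Theta(t\mu)$. When $\mu\equiv1$ we write it as $\mu^*(k)$.

### 3.2 Descendant smoothing via percolation

Given $q\in[0,1]^V$, open each node $v$ independently with probability $q_v$. Let $U$ be the set of nodes that are open and have only open ancestors. With $\eta=\mu/\sqrt2$, define

$$L_q(z)=\mathbb E_U\prod_{v\in U}e^{\eta_vz_v-\eta_v^2/2}.$$

This statistic is nondecreasing in $z$ and has null mean one. Belief propagation evaluates it in linear time:

$$L_q=\prod_{\text{roots }v}(1-q_v+q_vJ_v),\qquad J_v=e^{\eta_vz_v-\eta_v^2/2}\prod_{\text{children }c}(1-q_c+q_cJ_c).$$

Write $a_v=\mu_v^2$ and $a(S)=\sum_{v\in S}a_v$. Say that $q$ *covers* $\mathcal A$ if some random $S\in\mathcal A$ satisfies $\mathbb P(v\in S)\le2\,\mathbb P(v\in U)$ for all $v$. With $U'$ an independent copy of $U$, define

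$$\mathcal O_\mu(q)=\mathbb E\,e^{a(U\cap U')},\qquad \mathcal I(\mu)=\min\{\mathcal O_\mu(q):q\text{ covers }\mathcal A\}.$$

The overlap $\mathcal O_\mu(q)$ obeys the same recursion as $L_q$, with node factors $e^{a_v}$ and probabilities $q_v^2$. Below, $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

**Theorem 1.** *For every forest and every $\mu$, $M$ and $k$, the following hold.*

*(a) If $\mathcal I(\mu)\le2$, then for each $t>0$, every level-$\alpha$ test has power at most $\alpha+500t$ at some $\theta=t\mu1_S$ with $S\in\mathcal A$.*

*(b) If $\mathcal I(\mu)>2$, there is a $q$ such that $L=L_q$ satisfies, for all $t\ge C$ and $\theta\in\Theta(t\mu)$,*

$$\mathbb P_\theta\Big\{\inf_{\|\zeta\|_2\le ct}\log L(Z+\zeta)\ge ct\Big\}\ge1-e^{-ct^2}.\tag{1}$$

*Consequently $t^*\asymp\sup\{t:\mathcal I(t\mu)\le2\}$.*

**Theorem 2.** *There is a deterministic algorithm that either certifies $\mathcal I(\mu)\le2$ or returns a statistic $L$ satisfying (1). This statistic is a convex combination of at most $n+1$ percolation statistics, built from effect sizes $\bar\mu\le\mu$. The algorithm uses a number of real operations polynomial in $n$, counting exponentials, logarithms and square roots as single operations.*

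The proofs are in Appendix A. To interpret them, suppose that any level-$0.05$ test has power $0.9$ on $\Theta(\mu)$. Part (a) forces $\mathcal I(600\mu)>2$. The algorithm, run at $600\mu$, therefore returns a statistic $L$. Rejecting when $L\ge20$ has level $0.05$ and power $0.9$ on $\Theta(C\mu)$.

## 4 Selection with the Smoothed Statistics

Now let the whole hypothesis graph be a forest. At each node $v$, let $L_v$ be a convex combination of percolation statistics on $\mathcal C_v$. Define

$$T_v=\operatorname{dist}\big(Z_{\mathcal C_v},\{L_v\le2\}\big),\qquad \tilde p_v=2e^{-T_v^2/4}.$$

This is a Euclidean distance to a convex set. We do not truncate $\tilde p_v$ at one.

**Lemma 1.** *If the null $p$-values are independent and super-uniform, then $\mathbb E(1/\tilde p_v)\le1$ at every null node. On the event in (1), with $t\ge C$, we have $\tilde p_v\le2e^{-c^2t^2/4}$.*

### 4.1 Familywise error and false exceedance control

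By Markov's inequality, $\tilde p_v$ is super-uniform at null nodes. The Meijer–Goeman procedure and its Genovese–Wasserman augmentation need nothing more, so both remain valid.

Theorem 1(a) also limits every competing procedure. Fix the means outside $\mathcal C_v$, with the strict ancestors of $v$ nonnull. A procedure with familywise error at most $\alpha$ then gives a level-$\alpha$ test at $v$, in which the outside data act as independent randomization. So ancestor smoothing cannot improve the worst-case detection threshold at a node.

### 4.2 False discovery rate control

**Theorem 3.** *Under the assumption of Lemma 1, DAGGER applied to $\tilde p$ on a forest controls the false discovery rate at its nominal level, without reshaping.*

No positive dependence condition on $\tilde p$ is needed. All three error guarantees also hold for the simpler choice $\tilde p_v=1/L_v$.

### 4.3 Unknown size and strength

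When effect sizes are constant, neither $k$ nor the effect size has to be supplied.

**Corollary 1.** *For every forest and marked set there is one statistic $\tilde p$, with null expectation $\mathbb E(1/\tilde p)\le1$, having the following property. For every $k$ and $\alpha\le1/2$, we have $\mathbb P_\theta(\tilde p\le\alpha)\ge1-\alpha$ throughout $\Theta(\mu)$ whenever*

$$\mu\ge C\mu^*(k)\sqrt{\log\{\log(3n)/\alpha\}}.$$

## 5 Results for Specific Graphs

### 5.1 One nonnull leaf

Let $A_v$ be the sum of $a_u$ over $v$ and its ancestors. Give the edge entering $v$ the resistance $e^{A_v}-e^{A_v-a_v}$, with all roots attached to a common source. Let $R$ be the effective resistance from the source to $M$.

For $k=1$, the threshold is of the order of the scale at which $R=1$. Indeed, the unit current flow defines a random path whose mixture has chi-square divergence $R$ from the null. Conversely, a covering percolation dominates half of some unit flow. Inequality (7) below then gives $\mathcal I\ge1+R/4$.

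For example, take $m$ disjoint chains of length $m$ and mark their leaves. Then $\mu^*(1)\asymp\sqrt{\log(1+m)/m}$.

A smoother that is symmetric in its inputs has the same power here as against a uniformly random set of $m$ nodes. That mixture has chi-square divergence at most $\exp(e^{\mu^2}-1)-1$. Fisher, Stouffer, Tippett, Simes and higher criticism smoothing therefore all need $\mu\ge c$. They lose a factor of at least order $n^{1/4}/\sqrt{\log n}$.

### 5.2 The deep binary tree

**Corollary 2.** *On the complete binary tree with $n\ge3$ nodes, all marked, and for every $1\le k\le n$,*

$$\mu^*(k)\asymp\frac1{\log n}\log\Big(1+\frac{\sqrt n\log n}{k}\Big).$$

Stouffer smoothing, which needs $\mu\asymp\sqrt n/k$, is thus rate optimal exactly when $k$ is at least of order $\sqrt n\log n$. At $k=\sqrt n$, symmetric smoothers need a signal of constant size, while the optimum is of order $\log\log n/\log n$.

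### 5.3 Genetic interaction maps

In a complete screen of genes, pairs and triples, the descendants of one gene form the following graph $\mathcal G_N$. It has a root, $N$ middle nodes, and one bottom node below each pair of middle nodes. Define $\Theta(\mu)$ as before, with all nodes marked.

**Theorem 4.** *On $\mathcal G_N$, let $k=\lfloor N^\kappa\rfloor$ with $3/4<\kappa<1$, and let $\mu=N^{-\gamma}$ with $\gamma>0$.*

*(a) If $\gamma<(4\kappa-3)/10$, some test has level tending to zero and power tending to one uniformly on $\Theta(\mu)$.*

*(b) For every $\gamma>0$, a randomized polynomial-time test with level $\alpha$ and power $\beta$ on $\Theta(\mu)$ yields a randomized polynomial-time test for a clique of size $\lceil4N^{\kappa/2}\rceil$ planted in $G(N,1/2)$. That test has level at most $\alpha+o(1)$ and power at least $\beta-o(1)$.*

The planted clique conjecture says that no such clique test exists with $\beta>\alpha$, since $\kappa/2<1/2$. Under the conjecture, efficient smoothers can lose a factor as large as $N^{1/10-\varepsilon}$, for any $\varepsilon>0$.

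## 6 Discussion

### 6.1 Constants and computation

The constants in Theorem 1 and the degree of the polynomial in Theorem 2 are large. The theorems identify the right family of smoothers and show that tuning it is tractable in principle. They do not supply a practical tuning rule. Tuning uses no data and is done once, after which each percolation statistic takes linear time.

### 6.2 Small levels and overall power

Our optimality statement concerns one node at a fixed level, with independent Gaussian statistics. At a small level $\alpha$, Lemma 1 costs a factor of order $\sqrt{\log(1/\alpha)}$ in signal strength. This factor is necessary on a chain, but not on every tree.

We do not determine the sharp dependence on $\alpha$. Nor do we claim that the selection procedures of Section 4 maximize the total number of discoveries.

## Appendix A. A general theory of overlaps on trees

Section A.1 gives a condition under which a mixture likelihood ratio detects a fixed signal. Section A.2 constructs percolations meeting that condition, and Section A.3 turns a covering percolation into a prior on $\mathcal A$. Section A.4 combines the three.

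We repeatedly use that the kernel $e^{\langle x,x'\rangle}$ is positive semidefinite. Hence its integral against $\nu_1\otimes\nu_2$ is at most the geometric mean of its integrals against $\nu_1\otimes\nu_1$ and $\nu_2\otimes\nu_2$.

### A.1 A generic result

**Lemma 2.** *Let $\nu$ be a finitely supported probability measure on $[0,\infty)^n$, and let $\theta_0\ge0$. Suppose*

$$\iint e^{2\langle\eta,\eta'\rangle}\,d\nu\,d\nu\le2,\qquad\int e^{\langle\eta,\theta_0\rangle}\,d\nu\ge2.$$

*Put $e_\eta(z)=e^{\langle\eta,z\rangle-\|\eta\|^2/2}$ and $L=\int e_\eta\,d\nu$. Let $t\ge168$ and $\theta\ge t\theta_0$. Then, with $\mathbb P_\theta$-probability at least $1-e^{-(t/96)^2/2}$, we have $\log L(Z+\zeta)\ge t/8$ for all $\|\zeta\|\le t/96$.*

*Proof.* There is an $s\ge1/4$ with $\nu\{\langle\eta,\theta_0\rangle\ge s\}\ge e^{-3s}$. Otherwise, integrating the tail would give

$$\int e^{\langle\eta,\theta_0\rangle}d\nu\le e^{1/4}+\tfrac12e^{-1/2}<2.$$

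Let $\nu'$ be $\nu$ conditioned on this event. Set $K=2e^{6s}$ and

$$F=\int e_\eta\,d\nu',\qquad Q=\iint e^{\langle\eta,\eta'\rangle}e_\eta e_{\eta'}\,d\nu'd\nu'.$$

At a standard Gaussian vector $\xi$, we have $\mathbb EF=1$ and $\mathbb EF^2\le\mathbb EQ\le K$. By the Paley–Zygmund and Markov inequalities, the set $\Gamma=\{F\ge1/2,\ Q\le8K^2\}$ has Gaussian measure at least $1/(8K)$.

Apply $x\le\lambda+e^{x-\lambda}$ to $x=\langle\eta,\eta'\rangle$, with $\lambda=\log(32K^2)$. This gives $\|\nabla F\|^2\le\lambda F^2+e^{-\lambda}Q$. On $\Gamma$, therefore,

$$\|\nabla\log F\|^2\le\lambda+1\le36s.$$

Also $2\log(8K)\le36s$. Gaussian isoperimetry thus gives $\operatorname{dist}(\xi,\Gamma)\le6\sqrt s+u$ with probability at least $1-e^{-u^2/2}$. On that event, convexity of $\log F$ yields, for every $\zeta$,

$$\log F(\xi+\zeta)\ge-\log2-6\sqrt s\,(6\sqrt s+u+\|\zeta\|)\ge-s(39+12u+12\|\zeta\|).$$

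Finally, $L(\theta+z)\ge e^{(t-3)s}F(z)$ for all $z$. Taking $u=t/96$ gives $\log L(\theta+\xi+\zeta)\ge st/2\ge t/8$. ∎

### A.2 From inclusion probabilities to a percolation

Put $\Psi_q(S)=\mathbb E\,e^{26a(S\cap U)}$.

**Lemma 3.** *Let $x\in(0,1]^V$ be nonincreasing from parents to children. There are $q\in(0,1]^V$ and $\omega\in\mathbb R^V$, continuous in $x$ and computable in $O(n)$ operations, such that:*

*(i) $\mathcal O_\mu(q)\le e^{1/12}$;*

*(ii) $1+\langle\omega,1_S\rangle\le\Psi_q(S)^{1/2}$ for every closed $S$;*

*(iii) $|\omega_v|\le e^{13A_v}$ for every $v$;*

*(iv) either $\mathbb P(v\in U)\ge x_v$ for all $v$,* *or $\langle\omega,x\rangle\ge12/13$.*

*Proof.* Add a node $o$ above the roots, with $a_o=0$ and $x_o=1$. It belongs to $U$ and to every closed set. In this proof, the index $c$ runs over the children of $v$.

**The percolation.** Working upward from the leaves, define

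$$H_v=\sum_cG_c,\qquad y_v=\max\{x_v,\sqrt{12H_v}\},\qquad d_v=\sum_c\log(1+G_c/y_v^2),$$

$$b_v=a_v+d_v,\qquad G_v=y_v^2(e^{b_v}-1).$$

Since $G_c\ge H_c$, we have $H_v\ge H_c$ and hence $y_v\ge y_c$. Set $q_c=y_c/y_v$. Then

$$d_v=\sum_c\log\{1+q_c^2(e^{b_c}-1)\}.$$

By induction, $e^{b_v}=\mathbb E[e^{a(U\cap U'\cap\mathcal C_v)}\mid v\in U\cap U']$.

The bounds $s/(1+s)\le\log(1+s)\le s$ give

$$d_v\le\tfrac1{12},\qquad\text{and}\qquad d_v\ge\tfrac1{13}\ \text{ whenever }y_v>x_v.\tag{2}$$

Taking $v=o$ proves (i).

**The linear minorant.** For closed $S$, put

$$R_v(S)=\mathbb E[e^{26a(S\cap U\cap\mathcal C_v)}\mid v\in U]^{1/2}-1,\qquad h_c(r)=\sqrt{1-q_c+q_c(1+r)^2}-1.$$

If $v\notin S$ then $R_v=0$. If $v\in S$ then

$$1+R_v=e^{13a_v}\prod_c\{1+h_c(R_c)\}\ge e^{13a_v}\Big\{1+\sum_ch_c(R_c)\Big\}.\tag{3}$$

On $[0,\infty)$ the function $h_c$ is convex, with $h_c(0)=0$ and $q_c\le h_c'\le\sqrt{q_c}$. Its tangents have the form $\sigma r-\tau$ with $\sigma,\tau\in[0,1]$. The bound $\tau\le1$ holds because the tangent at $r$ has $1-\tau=(1+q_cr)/(1+h_c(r))$.

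Define linear functions recursively by

$$\ell_v(z)=z_v(e^{13a_v}-1)+e^{13a_v}\sum_c\{\sigma_c\ell_c(z)-\tau_cz_c\},$$

where $\sigma_cr-\tau_c$ is the tangent to $h_c$ at $r=\ell_c(x)/x_c$. With this choice,

$$\ell_v(x)=x_v(e^{13a_v}-1)+e^{13a_v}\sum_cx_c\,h_c\big(\ell_c(x)/x_c\big)\ge0,\tag{4}$$

so every tangent point is nonnegative.

We have $h_c(R_c)\ge\sigma_cR_c-\tau_c1_S(c)$ whether or not $c\in S$. Induction using (3) therefore gives $\ell_v(1_S)\le R_v(S)$. Let $\omega$ be the coefficient vector of $\ell_o$, which does not involve $z_o$. This proves (ii). Explicitly,

$$\omega_v=\{\sigma_v(e^{13a_v}-1)-\tau_v\}\prod_u\sigma_ue^{13a_u},$$

with the product over strict ancestors $u\in V$ of $v$. This proves (iii).

**The invariant.** Put $\rho_v=\ell_v(x)/y_v$. We claim that for every $v\in V$,

$$q_vh_v(\rho_v)\ge12\log\{1+q_v^2(e^{b_v}-1)\}.\tag{5}$$

Suppose (5) holds at the children of $v$, where $v=o$ is allowed. Convexity and $x_c\le y_c$ give $x_ch_c(\ell_c(x)/x_c)\ge y_ch_c(\rho_c)$. Dividing (4) by $y_v$, we obtain

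$$\rho_v\ge12d_v+(e^{13a_v}-1)\Big(\frac{x_v}{y_v}+12d_v\Big)\ge12d_v+\frac{12}{13}(e^{13a_v}-1),\tag{6}$$

where the last step uses (2). We deduce (5) at $v\in V$ in two cases, dropping the subscript $v$.

*Case $a\ge d$.* Here $b\le2a$. Comparing power series gives

$$(e^{13a}-1)/13\ge a+(e^{2a}-1-2a)\ge a+(e^b-1-b).$$

So (6) yields $\rho\ge12(e^b-1)$. Since $h(\rho)\ge q\rho$, we get $qh(\rho)\ge12q^2(e^b-1)$, which implies (5).

*Case $a<d$.* Here $b\le1/6$, and (6) yields $\rho\ge12b$. From $h(r)\{2+h(r)\}=qr(2+r)$ and $h(r)\le\sqrt q\,r$, we get

$$h(r)\ge qr\{1+(1-\sqrt q)r/4\}\qquad(0\le r\le2).$$

Taking $r=12b$ gives

$$qh(\rho)\ge12q^2b\{1+3(1-\sqrt q)b\}.$$

A centered variable $X\le1$ satisfies Bennett's bound $\log\mathbb Ee^{bX}\le\operatorname{Var}(X)(e^b-1-b)$. For a centered Bernoulli$(q^2)$ variable this gives

$$\log\{1+q^2(e^b-1)\}\le q^2b+q^2(1-q^2)(e^b-1-b)\le q^2b\{1+3(1-\sqrt q)b\}.$$

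The last step uses $1-q^2\le4(1-\sqrt q)$ and $e^b-1-b\le3b^2/4$. This proves (5).

**Conclusion.** We have $\mathbb P(v\in U)=y_v/y_o$. If $y_o=1$, this is at least $x_v$. If $y_o>1$, then (2) and (6) give

$$\langle\omega,x\rangle\ge\rho_o\ge12d_o\ge12/13.$$

This proves (iv). ∎

### A.3 From a percolation to a prior on $\mathcal A$

A covering percolation may contain $k$ marked nodes only rarely. We repair this by cutting its large realizations into pieces.

**Lemma 4.** *If $\mathcal I(\mu)\le2$, there is a random $S\in\mathcal A$ with $\mathbb E\exp\{a(S\cap S')/500^2\}\le2$, where $S'$ is an independent copy of $S$.*

*Proof.* For a random $f\in[0,\infty)^V$ with independent copy $f'$, define

$$\|f\|_*=\inf\Big\{s>0:\mathbb E\exp\Big(s^{-2}\sum_va_vf_vf'_v\Big)\le2\Big\}.$$

This functional is monotone and homogeneous. We need three further properties.

- Jensen's inequality gives $\|\mathbb Ef\|_*\le\|f\|_*$.
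- The triangle inequality holds under any coupling. For a convex combination of two vectors of norm at most one, expand the exponent into four terms and use convexity of the exponential. The cross terms have expectation at most $2$ by positive semidefiniteness.
- Conditioning on an event of probability at least $1/2$ at most doubles the norm. This follows from $e^{x/s^2}-1\le(e^x-1)/s^2$ for $x\ge0$ and $s\ge1$, an inequality we use again below.

Also, for a closed set $W$, adding nodes one at a time with parents first shows that

$$e^{a(W)}-1\ge\sum_{v\in W}\big(e^{A_v}-e^{A_v-a_v}\big),\tag{7}$$

with equality if $W$ is a path. The same holds with $a$ multiplied by any positive constant.

**The core.** Take a covering percolation with $\|1_U\|_*\le1$, and let $y_v=\mathbb P(v\in U)$. Take a random $S_0\in\mathcal A$ with $x_v=\mathbb P(v\in S_0)\le2y_v$.

The set $V_0=\{v:x_v\ge1/28\}$ is closed. Since $1_{V_0}\le56y$, we have $\|1_{V_0}\|_*\le56$. If $V_0\in\mathcal A$, we are done.

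Otherwise put $k'=k-|V_0\cap M|$. Select exactly $k'$ marked nodes of $S_0\setminus V_0$, and let $\beta_v$ be the probability that $v$ is selected. Then

$$\sum_v\beta_v=k',\qquad\beta_v\le\min\{2y_v,1/28\},\qquad\sum_{u\in\mathcal C_v}\beta_u\le2k'y_v.$$

**The pieces.** Sample $U$, and make each $v\in U$ a *token* with probability $\beta_v/(2y_v)$. The expected number of tokens is $k'/2$.

List the tokens in a fixed depth-first preorder of the forest. Cut the list into consecutive groups $B_i$ of size $m=\lceil k'/4\rceil$, discarding an incomplete final group. Fewer than $k'/4$ tokens are discarded. So the expected number $g$ of groups is at least $k'/(4m)\ge1/4$.

Let $P_i$ be the path from a root to the first token of $B_i$. Let $I_i$ consist of the nodes of $U$ from the first to the last token of $B_i$ in preorder. Each $\mathcal C_v$ is an interval in this order, so $B_i$ and all its ancestors lie in $P_i\cup I_i$. The sets $I_i$ are disjoint.

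Let $(B,P,I)$ have the probability law $g^{-1}\mathbb E\sum_i\delta_{(B_i,P_i,I_i)}$. Disjointness and superadditivity of $e^x-1$ give

$$\mathbb E\{e^{a(I\cap I')/16}-1\}\le g^{-2}\,\mathbb E\{e^{a(U\cap U')/16}-1\}\le1.$$

Thus $\|1_I\|_*\le4$.

If $\mathcal C_v$ contains $j$ tokens, at most $1_U(v)+j/m$ groups start in it. Hence

$$\mathbb P(v\in P)\le g^{-1}(y_v+k'y_v/m)\le20y_v.$$

Apply (7) with equality to $P\cap P'$, and as an inequality to $U\cap U'$. This gives

$$\mathbb E\{e^{a(P\cap P')/400}-1\}\le400\,\mathbb E\{e^{a(U\cap U')/400}-1\}\le1.$$

So $\|1_P\|_*\le20$, and the indicator of the ancestor closure of $B$ has norm at most $24$.

**The union.** Take eight independent copies of $B$. Since $\mathbb P(v\in B)\le\beta_v/(2g)\le1/14$, their $28$ pairwise intersections have expected total size at most $2m$. With probability at least $1/2$, their union therefore has size at least $8m-4m\ge k'$.

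Condition on this event, and let $S$ be the union of $V_0$ with the ancestor closures of the eight copies. Tokens are marked and lie outside $V_0$, so $S\in\mathcal A$. Finally,

$$\|1_S\|_*\le2(56+8\cdot24)<500.\qquad∎$$

### A.4 Proofs of the main theorems

*Proof of Theorem 1(a).* We may assume $500t\le1$. Draw $S$ as in Lemma 4. The mixture of the laws $\mathcal N(t\mu1_S,I)$ has chi-square divergence

$$\mathbb Ee^{t^2a(S\cap S')}-1\le(500t)^2$$

from the null. Its total variation distance from the null is therefore at most $500t$. ∎

*Proof of Theorem 1(b).* Let $\mathcal K$ be the convex hull of $\{1_S:S\in\mathcal A\}$, which contains $1_V$. Put

$$\delta=\Big(3\sum_ve^{13A_v}\Big)^{-1},\qquad\mathcal K_\delta=(1-\delta)\mathcal K+\delta1_V\subset\mathcal K.$$

Lemma 3 defines a continuous map $\omega$ on $\mathcal K_\delta$. By Brouwer's theorem, the map sending $x$ to the projection of $x-\omega(x)$ onto $\mathcal K_\delta$ has a fixed point $x^*$. Let $q$ and $\omega$ be the outputs of Lemma 3 at $x^*$. The fixed-point property says that $\langle\omega,x-x^*\rangle\ge0$ for all $x\in\mathcal K_\delta$.

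Since $\mathcal I(\mu)>2$, property (i) shows that $q$ does not cover $\mathcal A$. So (iv) gives $\langle\omega,x^*\rangle\ge12/13$. By (iii), every $S\in\mathcal A$ then satisfies

$$\langle\omega,1_S\rangle\ge12/13-1/3\ge1/2.$$

Property (ii) now gives $\Psi_q(S)\ge2$. Apply Lemma 2 with $\nu$ the law of $\mu1_U/\sqrt2$ and $\theta_0=26\sqrt2\,\mu1_S$ to obtain (1).

The formula for $t^*$ follows from (a) and (b), since rejecting when $L\ge20$ has level $0.05$. ∎

*Proof of Theorem 2.* Define $\bar\mu\le\mu$ by truncating the path sums to $\bar A_v=\min\{A_v,\log(1+n^2)\}$. We apply Lemma 3 with $\bar\mu$ in place of $\mu$. Every resulting $\omega$ has $\|\omega\|_1\le\Lambda:=n(1+n^2)^{13}$.

Set $\varepsilon=1/(4\Lambda^2)$ and $J=16n\Lambda^2$. In round $j\le J$, let $x^j$ be the vector of inclusion probabilities under

$$\pi_j(S)\propto\exp\Big(-\varepsilon\sum_{i<j}\langle\omega^i,1_S\rangle\Big),\qquad S\in\mathcal A.$$

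Apply Lemma 3 to $x^j$ to obtain $(q^j,\omega^j)$. Stop if the first alternative in (iv) holds.

Each round takes polynomial time. Write the weight of $S$ as $\prod_{v\in S}w_v$, and form the polynomials

$$f_v(z)=1+w_vz^{1_M(v)}\prod_{\text{children }c}f_c(z).$$

The normalizing constant is the sum of the coefficients of degree at least $k$ in $\prod_{\text{roots}}f_v$. Repeating the calculation with $w_v=0$ determines $1-x^j_v$.

Suppose the algorithm stops in round $j$. Let $D=\{v:A_v>\log(1+n^2)\}$, which contains the descendants of each of its nodes. For $v\in D$, property (i) gives

$$n^2\,\mathbb P(v\in U)^2\le e^{1/12}-1,$$

so $x^j_v\le1/(2n)$. A draw from $\pi_j$ therefore avoids $D$ with probability at least $1/2$. Conditioning on this event shows that $q^j$, set to zero on $D$, covers $\mathcal A$. Since $\bar\mu=\mu$ outside $D$, this certifies $\mathcal I(\mu)\le2$.

Otherwise $\langle\omega^j,x^j\rangle\ge12/13$ in every round. Applying Hoeffding's lemma to successive normalizing constants gives, for every $S\in\mathcal A$,

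$$\frac1J\sum_j\langle\omega^j,1_S\rangle\ge\frac1J\sum_j\langle\omega^j,x^j\rangle-\frac{n\log2}{\varepsilon J}-\frac{\varepsilon\Lambda^2}2\ge\frac12.$$

By the constructive form of Carathéodory's theorem, the average of the $\omega^j$ is a convex combination of at most $n+1$ of them. Mix the corresponding percolations with those weights.

The mixture has overlap at most $e^{1/12}$, by positive semidefiniteness. By (ii) and Jensen's inequality, the corresponding average of $\Psi_{q^j}(S)$ is at least $9/4$ for every $S\in\mathcal A$. Lemma 2 gives (1) on $\Theta(t\bar\mu)\supset\Theta(t\mu)$. ∎

## Appendix B. Remaining proofs

### B.1 Smoothed statistics and error control

*Proof of Lemma 1.* The set $\{L_v\le2\}$ is a lower set, so $T_v$ is nondecreasing in $Z$. It therefore suffices to treat standard Gaussian nulls.

The set has Gaussian measure at least $1/2$, by Markov's inequality. Isoperimetry then gives $\mathbb P(T_v>u)\le1-\Phi(u)$ for $u\ge0$. Hence $\mathbb Ee^{T_v^2/4}\le(1+\sqrt2)/2<2$.

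For the second claim, enlarge $C$ so that $cC>\log2$. On the event in (1), we then have $T_v\ge ct$. ∎

*Proof of Theorem 3.* We combine the argument of Ramdas et al. (2019) with the e-value bound of Wang and Ramdas (2022).

Let $n_v=|\mathcal C_v|$, and let $w_v$ be the fraction of all leaves lying in $\mathcal C_v$. Let $r_v$ be the number of rejections at depths up to and including that of $v$. On a forest, DAGGER returns a closed set, and it rejects $v$ only if

$$\tilde p_v\le\alpha w_v(n_v+r_v-1)/n_v.$$

The null nodes without a null parent have disjoint subtrees, which together contain all nulls. Suppose such a node $v$ has $F_v\ge1$ rejections in its subtree. Then $v$ is rejected, and there are at least $F_v+r_v-1$ rejections in total. The contribution of this subtree to the false discovery proportion is at most

$$\frac{F_v}{F_v+r_v-1}\le\frac{n_v}{n_v+r_v-1}\le\frac{\alpha w_v}{\tilde p_v}.$$

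Take expectations and sum over these nodes, whose weights $w_v$ total at most one. ∎

*Proof of Corollary 1.* We have $c/\sqrt n\le\mu^*(k)\le C\sqrt{\log(3n)}$. The lower bound uses the single alternative $\mu1_V$, and the upper bound uses Bonferroni's test. So there is a grid of $O(\log(3n))$ powers of two containing, for each $k$, a point $m\in(600\mu^*(k),1200\mu^*(k)]$.

At each grid point $m$, run the algorithm with constant effect size $m$ for every $k$. Keep the statistic for the smallest $k$ at which one is returned, if there is any. Let $1/\tilde p$ be the average of the reciprocals of the resulting smoothed $p$-values.

Given $k$, choose $m$ as above. Theorem 1(a) forces $\mathcal I(m)>2$. The statistic kept at $m$ was therefore built for some $k_0\le k$, whose alternative contains the one for $k$. With $t=\mu/m$, Lemma 1 gives

$$\tilde p\le C\log(3n)\,e^{-c^2t^2/4}$$

with probability at least $1-e^{-ct^2}$. The claim follows. ∎

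### B.2 The binary tree

*Proof of Corollary 2.* Write $n=2^{D+1}-1$ and $X=D\sqrt n/k$. By Theorem 1, it suffices to show that $\sup\{\mu:\mathcal I(\mu)\le2\}\asymp\log(1+X)/D$.

**Upper bound.** Take a covering percolation with overlap at most $2$, and let $y_v=\mathbb P(v\in U)$. Then $\sum_vy_v\ge k/2$. The root has $y_v\ge1/2$, so $\mu^2\le\log5$. After dividing $\mu$ by three, we may assume $\mu\le1/2$.

Put $G_v=\mathbb Ee^{a(U\cap U'\cap\mathcal C_v)}-1$. For a node with $y_v>0$ and children $1,2$, the overlap recursion and the arithmetic–geometric mean inequality give

$$G_v\ge\mu^2y_v^2+G_1+G_2+\frac{G_1G_2}{y_v^2}\ge\frac{\mu^2y_v^2}2+\frac{2+\mu}4\big(\sqrt{G_1}+\sqrt{G_2}\big)^2.$$

By Cauchy–Schwarz and induction, a node at height $i$ satisfies $(\sum_{u\in\mathcal C_v}y_u)^2\le\kappa_iG_v$, where

$$\kappa_0=2/\mu^2,\qquad\kappa_{i+1}=2/\mu^2+4\kappa_i/(2+\mu).$$

At the root $G_v\le1$, so

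$$k^2/4\le\kappa_D\le6\mu^{-2}2^D(1+\mu/2)^{-D}.$$

With $u=\mu D/5$, this gives $ue^u\le X$. Hence $u\le\log(1+X)$.

**Lower bound.** Let $\varepsilon=2^{-j}$ be the largest power of two not exceeding $c_0\log(1+X)/D$. Here $c_0\le1/6$ is a universal constant small enough that $\varepsilon\le1/16$. Take $\mu^2=\varepsilon^2/8$. If $2j>D$, opening every node gives a covering percolation with overlap at most $e^{1/4}$.

Otherwise set $q_v=q:=\sqrt{(1-\varepsilon)/2}$ at depths $j+1,\dots,D-j$, and $q_v=1$ elsewhere. The conditional log-overlap of a subtree rooted at depth $D-j$ is at most $\varepsilon/4$. This bound propagates up to depth $j$, because

$$\varepsilon^2/8+(1-\varepsilon)(e^{\varepsilon/4}-1)\le\varepsilon/4.$$

The total log-overlap is thus at most $1/4+\varepsilon/8<\log2$.

The number of leaves in $U$ has mean

$$2^Dq^{D-2j}\ge2^{D/2}e^{-\varepsilon D}/\varepsilon\ge2k.$$

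The last step uses $\varepsilon De^{\varepsilon D}\le(1+X)^{2c_0}-1\le X/3$.

This number is a constant multiple of a sum of $2^j$ independent branching populations with Binomial$(2,q)$ offspring. Its variance divided by its squared mean is at most $\varepsilon(1-q)/(2q-1)\le\varepsilon$. Chebyshev's inequality gives $\mathbb P(U\in\mathcal A)\ge1/2$. Conditioning on this event shows that the percolation covers $\mathcal A$. ∎

### B.3 The genetic interaction graph

*Proof of Theorem 4.* (a) Let $r=\lceil N^{1/2+\gamma}\log N\rceil$, so that $r=o(k)$. Reject if either of the following occurs.

- The standardized sum over the middle layer exceeds $\tfrac12\log N$.
- For some set of $r$ middle nodes, the standardized sum over its $\binom r2$ bottom nodes exceeds $2\sqrt{r\log N}$.

A union bound shows that the level tends to zero.

If $S$ has more than $r$ middle nodes, the first statistic has mean at least $\log N$. Otherwise, for large $N$, at least $k/2$ bottom nodes of $S$ have both parents in one set of $r$ middle nodes. The corresponding statistic has mean at least $\mu k/(2r)$. This dominates $\sqrt{r\log N}$ because $\kappa-\gamma>3/4+3\gamma/2$.

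(b) Given a graph on $N$ vertices, draw a fair bit $b_i$ for each vertex. If $b_i=b_j=1$, let $b_{ij}$ be the edge indicator. Otherwise let $b_{ij}$ be a fresh fair bit. Under $G(N,1/2)$, all these bits are independent and fair.

Suppose instead that a clique $K$ of size $r=\lceil4N^{\kappa/2}\rceil$ is planted. Condition on $K'=\{i\in K:b_i=1\}$. The vertex and pair bits within $K'$ equal one. The other pair bits are fair and independent of everything else.

The vertex bits outside $K'$ are fair, except that a uniformly random subset of size $r-|K'|$ is set to zero. Their chi-square divergence from fair bits is at most

$$\{1+r/(N-r)\}^r-1=o(1).$$

Also $|K'|\ge0.4r$ with probability tending to one. In that case the root, $K'$ and the pairs within $K'$ form a closed set $S$ with $|S|\ge k$.

Let $\varphi_\mu$ be the $\mathcal N(\mu,1)$ density. Replace each bit equal to one by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection sampling. A fair bit becomes a variable whose total variation distance from $\mathcal N(0,1)$ is at most

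$$\int(\varphi_\mu-2\varphi_0)_+\le1-\Phi\big(\mu^{-1}\log2-\mu/2\big)=o(N^{-2}).$$

Give the root an independent $\mathcal N(0,1)$ value, which is within total variation $\mu$ of $\mathcal N(\mu,1)$.

Without a clique, the output is within total variation $o(1)$ of the null. With a clique, it is within $o(1)$ of a mixture of laws $\mathcal N(\mu1_S,I)$ with $S\in\mathcal A$. Applying the given test to this output proves the claim. ∎
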